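# When One Bit Beats Full Precision in Delay-Tolerant Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Delay-tolerant training hides network latency by letting workers compute while their updates are in transit. Compression is added to save bandwidth, and existing analyses charge for it in the convergence bound. However, in the experiments that introduced OLCO₃, the one-bit method is three points more accurate on ImageNet than CoCoD-SGD, which is the same algorithm without the compressor. We ask whether compression can itself be a source of delay tolerance, and answer the question for least-squares regression. With full precision, the expected loss can diverge exponentially once $\eta Lp$ exceeds a logarithmic threshold, where $\eta$ is the learning rate, $L$ the largest curvature and $p$ the period. With an isotropic $\delta$-approximate compressor at the workers, the method converges with no restriction on $\eta Lp$, provided that the staleness $s$ satisfies $(s-1)\arccos(1-\delta)<\pi$. Under the reverse inequality it diverges for large $\eta Lp$. For randomly rotated sign compression, one-way or two-way, the condition is exactly $s\le3$.

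## 1 Introduction

The OLCO₃ framework of *Delay-Tolerant Local SGD for Efficient Distributed Training* (cited as [DT]) combines periodic averaging, pipelining and compression. Every $p$ steps, a worker sends a compressed update. It then restarts from a global model that is $s$ rounds old, corrected by its own last $s$ messages. The bounds in [DT] require $\eta\le 1/(6L(s+1)p)$, and they are best when nothing is compressed.

The experiments in [DT] point the other way. For $s=1$, deleting the compressor from OLCO₃ gives exactly CoCoD-SGD (Shen et al., 2019). Yet CoCoD-SGD reaches 70.52% on ImageNet, while OLCO₃ with one-bit messages in both directions reaches 73.49%. The gain is credited there to the compensation rules, but without compression these rules reduce to the baseline. This suggests a question: **can compression make a delay-tolerant method converge when the uncompressed method does not, and for how much staleness?**

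Table 1: Behavior on least squares when $\eta Lp$ is large.

| Method | Compressor | Staleness | Outcome | Theorem |
|---|---|---|---|---|
| Full precision | none | any | diverges if ill-conditioned | 1 |
| OLCO₃-OC, TC | rotated sign | $s\le3$ | **converges** | 2 |
| OLCO₃-OC, TC | rotated sign | $s\ge4$ | diverges | 3 |
| OLCO₃-OC | isotropic | $(s-1)\arccos(1-\delta)<\pi$ | **converges** | 2 |
| OLCO₃-OC, TC | isotropic | $(s-1)\arccos(1-\delta)>\pi$ | diverges | 3 |
| OLCO₃-VQ | isotropic | any | diverges | 3 |

Table 1 gives the answer. Our contributions are the following.

- We show that staleness compensation has a resonance. It makes the full-precision method diverge even on convex problems with i.i.d. workers.
- We prove that compression with error feedback removes the resonance below a critical staleness, which we determine. The period then limits the learning rate through the *average* curvature instead of the largest one.
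- We give a $d$-dimensional problem on which one-bit OLCO₃ contracts the loss by a constant factor per round. The full-precision factor is at least $1-16\ln(pd)/d$ for every learning rate, period and staleness.
- For the unrotated sign compressor, we prove an exact energy identity and deduce a bound on the consensus error in the many-worker limit.

## 2 Backgrounds & Related Works

**Pipelining with Periodic Averaging.** CoCoD-SGD and delayed gradient averaging (Zhu et al., 2021) replace a worker's own update by the average when that average arrives. OverlapLocalSGD (Wang et al., 2020) pulls workers toward a stale anchor. Recent analyses still keep $\eta Lp$ below a constant. LOSCAR-SGD (Maziane et al., 2026) assumes $\eta Lp\le1/8$, and LACCO (Kopyshevskiy et al., 2026) assumes $\eta Lp\le 1/30$. These results cover general smooth losses. We treat only least squares, but allow $\eta Lp$ to be arbitrarily large.

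**Gradient Compression.** Error feedback (Seide et al., 2014; Karimireddy et al., 2019) is usually analyzed as an additional delay (Stich & Karimireddy, 2019). Berg Thomsen et al. (2025) give tight worst-case rates for it. The closest work on a *benefit* of compression is by Sarfi et al. (2025). They observe that Top-$k$ with error feedback improves local training without delay, and liken the error buffer to outer momentum. We know of no earlier proof that compression stabilizes a divergent delay-tolerant method. The rotated sign compressor used below is due to Vargaftik et al. (2021).

**Tools.** Describing error feedback by a signal filter and a noise filter is classical in sigma-delta modulation (Schreier & Temes, 2005). Our convergence proof is a mean-square small-gain argument in the spirit of Elia (2005). The estimates of gradient noise follow standard least-squares analyses (Jain et al., 2018).

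**Challenges.** A perturbation argument around the uncompressed method cannot work, because that method diverges. Moreover, on quadratics with additive noise, disagreement between workers does not affect the uncompressed average (Zhang et al., 2016). We therefore have to track noise that depends on the iterates.

## 3 The OLCO₃ Framework as a Feedback Loop

### 3.1 The Three Variants

We index Algorithm 1 of [DT] by rounds, with a constant learning rate, no momentum and $s\ge1$. A bar denotes the average over the $K$ workers, and a tilde the deviation from that average. Variables with negative indices are zero.

In round $n$, worker $k$ starts from $x_n^k$, takes $p$ SGD steps and ends at $x_n^k-u_n^k$. **OLCO₃-TC** (two-way compression) is

$$
\begin{aligned}
&v_n^k=u_n^k+e_{n-1}^k, && q_n^k=\mathcal C(v_n^k), && e_n^k=v_n^k-q_n^k,\\
&v_n'=\bar q_n+e_{n-1}', && q_n'=\mathcal C(v_n'), && e_n'=v_n'-q_n',
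\end{aligned}
$$

$$
x_n^k=x_0-\sum_{m<n-s}q_m'-\sum_{i=1}^s q_{n-i}^k. \tag{1}
$$

Primes refer to the server. **OLCO₃-OC** (one-way compression) sets $q_n'=v_n'$. **OLCO₃-VQ** is OC with $e^k_{n-s-1}$ in place of $e^k_{n-1}$, and with $v^k_{n-i}$ in place of $q^k_{n-i}$ in (1).

With the identity compressor, all three coincide with what we call the *full-precision method*. For $s=1$ it reads $x_{n+1}^k=\bar x_n-u_n^k$, which is CoCoD-SGD.

### 3.2 Error Feedback as a Filter

Fix a positive semidefinite matrix $A$ and $\delta\in(0,1]$, and put $r=1-\delta$. Define

$$\zeta_n^k=u_n^k-Ax_n^k,\qquad \nu_n^k=q_n^k-\delta v_n^k.$$

For TC let $r'=r$ and $\nu_n'=q_n'-\delta v_n'$. For OC let $r'=0$ and $\nu_n'=0$. Full precision corresponds to $\delta=1$ and $\nu=\nu'=0$. We identify a sequence $(y_n)$ with the formal series $\sum_n y_nw^n$, and set

$$
\begin{aligned}
W&=w+\dots+w^s, & F&=w(1-r'w)-r'w^{s+1}(1-w),\\
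P_a&=1-rw+a\delta W, & M_a&=(1-w)(1-rw)(1-r'w)+a\delta F.
\end{aligned}
$$

**Lemma 1.** *Along an eigenvector of $A$ with eigenvalue $a$, OC and TC satisfy*

$$(1-rw)q^k=\delta u^k+(1-w)\nu^k, \tag{2}$$

$$P_a\,\tilde x^k=-W\big(\delta\tilde\zeta^k+(1-w)\tilde\nu^k\big), \tag{3}$$

$$M_a\,\bar x=(1-rw)(1-r'w)x_0-\delta F\bar\zeta-(1-w)\big(F\bar\nu+w^{s+1}(1-rw)\nu'\big). \tag{4}$$

*VQ satisfies*

$$(1+aW-rw^{s+1})\,\tilde x^k=-W\big(\tilde\zeta^k-w^{s+1}\tilde\nu^k\big). \tag{5}$$

**Resonance.** Below, $a$ is the fraction of the error along an eigenvector that one round of local steps removes. In stiff directions $a\approx1$. At full precision, $P_1=1+w+\dots+w^s$ has all its zeros on the unit circle, so disagreement oscillates with almost no damping. By (2), error feedback inserts the low-pass filter $\delta/(1-rw)$. This filter attenuates the oscillation but also shifts its phase, and $s$ decides which effect prevails.

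**Energy.** The scaled sign compressor is $\mathcal S(v)=\frac{\|v\|_1}{d}\operatorname{sign}(v)$, with $\operatorname{sign}(0)=1$. Its output is orthogonal to its error, which yields an exact identity. We write $\|y\|_B^2=y^\top By$.

**Lemma 2.** *Suppose that $x_n=-\sum_{i=1}^sq_{n-i}$, $\;e_n+q_n=e_{n-1}+Ax_n+\zeta_n$ and $\langle e_n,q_n\rangle=0$. Let*

$$B=(I+sA)^{-1},\qquad \psi_n=e_n-A\sum_{i=0}^{s-1}(s-i)q_{n-i},\qquad J_N=\sum_{n\ge0}\Big\|\sum_{i=1}^sq_{n-i}\mathbf 1_{\{n-i<N\}}\Big\|_A^2.$$

*Then*

$$\|\psi_{N-1}\|_B^2+\sum_{n<N}\|q_n\|^2-J_N=\sum_{n<N}\big(\|\zeta_n\|_B^2+2\langle\psi_{n-1},B\zeta_n\rangle\big). \tag{6}$$

## 4 Theoretical Results

Lemmas 1 and 2 are proved in Appendix A, and Theorems 1–4 in Appendices B–E.

**Assumption 1.** *(Least Squares) Each local step uses $b$ fresh samples $(\phi,y)$ and the loss $\frac12(\langle\phi,x\rangle-y)^2$. Here $\phi\sim\mathcal N(0,H)$ and $y=\langle\phi,x_*\rangle+\sigma\epsilon$, with $\epsilon\sim\mathcal N(0,1)$ independent of $\phi$. The eigenvalues of $H$ are $L=\lambda_1\ge\dots\ge\lambda_d>0$, and $d\ge2$.*

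We translate so that $x_*=0$, and write $f(x)=\frac12\|x\|_H^2$ for the excess loss. Assumption 1 holds throughout. So does $0<\eta<1/L$, except in Corollary 1(b). Set

$$A=I-(I-\eta H)^p,\qquad a_j=1-(1-\eta\lambda_j)^p,\qquad \gamma=\frac{\eta\operatorname{tr}H}{b},\qquad\theta=\frac{\eta p\operatorname{tr}H}{d}.$$

**Assumption 2.** *(Isotropic $\delta$-Approximate Compressor) We have $0<\delta<1$, each call uses fresh randomness, and for every $v$,*

$$\mathbb E\,\mathcal C(v)=\delta v,\qquad \mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2,\qquad \operatorname{Cov}\mathcal C(v)\preceq\frac{8\|v\|^2}{d}I.$$

The main example is the *rotated sign* compressor $U^\top\mathcal S(Uv)$, where $U$ is a uniformly random orthogonal matrix known to sender and receiver. It sends one bit per coordinate and one scalar, and has $\delta=\frac2\pi+\frac{1-2/\pi}{d}$. Projection onto a random subspace of dimension $\delta d$ is another example (Lemma 3).

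Let $\varrho=\limsup_n(\mathbb Ef(\bar x_n))^{1/n}$. A method *diverges* if $\varrho>1$. A run is *nontrivial* if $K\ge2$ and at least one of $x_0$ and $\sigma$ is nonzero.

### 4.1 Full Precision

**Theorem 1.** *For every $s\ge1$, every nontrivial run of the full-precision method diverges if some eigenvalue $\lambda$ of $H$ satisfies*

$$\Big(\frac{\eta^2L\lambda}{b}\Big)^2(1-\eta\lambda)^{4p}>8(1-\eta L)^p. \tag{7}$$

*In particular, this holds if $\lambda\le L/16$ and $\eta Lp\ge4\ln\frac{3b}{\eta^2L\lambda}$.*

For this method, the customary restriction $\eta=O(1/(Lp))$ is therefore necessary up to a logarithm.

### 4.2 Isotropic Compression

**Theorem 2.** *Under Assumption 2, suppose that*

$$(s-1)\arccos(1-\delta)<\pi. \tag{8}$$

*Consider OLCO₃-OC, or OLCO₃-TC with $\delta\ge3/5$. There are $c,C>0$, depending only on $s$ and $\delta$, such that if $\gamma\le c$ and $\theta\le c$, then for all $K$ and $n$,*

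$$\mathbb Ef(\bar x_n)\le C\exp\big(-cn\min\{1,\eta p\lambda_d\}\big)f(x_0)+C\,\frac{\eta\sigma^2\operatorname{tr}H}{bK}. \tag{9}$$

*For the rotated sign compressor and $s\le3$, the constants are absolute.*

The condition $\gamma=O(1)$ is already needed by SGD on a single worker. If a worker sees at most $d$ samples per round, then $\theta=\gamma bp/d\le\gamma$, so the period imposes no further restriction. The last term of (9) has the same order as the noise floor of synchronous SGD with batch size $bK$.

**Theorem 3.** *Under Assumption 2, consider a nontrivial run.*

*(a) If $(s-1)\arccos(1-\delta)>\pi$, there is $a_*<1$, depending only on $s$ and $\delta$, such that OLCO₃-OC and OLCO₃-TC diverge whenever $a_1>a_*$.*

*(b) For every $s\ge1$, OLCO₃-VQ diverges whenever $a_1>\delta$.*

We have $a_1\ge1-e^{-\eta Lp}$, and Theorem 2 allows arbitrarily large $\eta Lp$. Part (a) thus shows that the threshold in (8) is sharp. For every $\delta\in(1/2,1)$, it separates $s\le3$ from $s\ge4$. As $\delta\to0$, the critical staleness of OC grows like $\pi/\sqrt{2\delta}$, so *coarser* compression admits *more* staleness. Part (b) shows that the placement of the compressor matters.

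**Corollary 1.** *Let $d\ge16$, $H=\operatorname{diag}(1,\frac1d,\dots,\frac1d)$, $b=1$, $\sigma=0$ and $K\ge2$, and let $x_0$ be the last basis vector.*

*(a) There are absolute constants $\eta_0,c>0$ such that OLCO₃-TC with rotated sign, $s\le3$, $p=d$ and $\eta=\eta_0$ has $\varrho\le1-c$.*

*(b) For all $\eta>0$, $p\ge1$ and $s\ge1$, the full-precision method has $\varrho\ge1-16\ln(pd)/d$.*

The map $\mathcal C(v)=\delta v$ also satisfies Assumption 2. The benefit therefore comes from the filter in (2), which could be added to a full-precision method on purpose. One-bit compression supplies this filter while also saving bandwidth.

### 4.3 Unrotated Sign Compression

For the deterministic compressor $\mathcal S$ we prove a weaker result. Let $\alpha=\max_{y\in\{\pm1\}^d}y^\top Ay/d$. If $H$ is diagonal, then $\alpha=\operatorname{tr}A/d\le\theta$.

**Theorem 4.** *Run OLCO₃-OC or OLCO₃-TC with $\mathcal C=\mathcal S$, $x_0=0$ and $\sigma>0$. If $\gamma\le1/4$ and $\kappa:=(1+4\gamma)s^2\alpha<1$, then for every $N$,*

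$$\lim_{K\to\infty}\frac1{NK}\sum_{n<N}\sum_{k=1}^K\mathbb E\|x_n^k-\bar x_n\|^2\le\frac{4s^2}{1-\kappa}\cdot\frac{p\eta^2\sigma^2\operatorname{tr}H}{b}.$$

For example, take $H$ from Corollary 1, with $b=1$, $p=d$, $\eta=1/(8s^2)$ and $d$ large. Then both Theorem 1 and Theorem 4 apply. The limit above is bounded in $N$ with sign compression. Without compression the consensus error grows exponentially, uniformly in $K$ (Appendix B).

## 5 The Experiments Revisited

We ran no new experiments. Table 2 reproduces the comparison that prompted our question.

Table 2: Test accuracy (%) reported in [DT] for $s=1$ and $p=56$, with momentum maintained.

| Method | CIFAR-10 | ImageNet |
|---|---|---|
| CoCoD-SGD (full precision) | 91.07 | 70.52 |
| OLCO₃-VQ | 91.31 | 70.38 |
| OLCO₃-OC (sign) | 92.16 | 73.36 |
| OLCO₃-TC (sign) | 92.15 | 73.49 |

**Comparing the Variants.** The two variants with a large gain over full precision are those covered by Theorem 2. VQ shows little or no gain.

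**Varying Staleness.** At fixed $sp$, [DT] tests $s\in\{1,2,4,8\}$ and finds the best accuracy at $s=2$. For one-bit compression, this is the largest tested value that satisfies (8).

These agreements are only qualitative. The experiments use neural networks, momentum, unrotated signs and PowerSGD, and none of these runs is reported to diverge.

## 6 Conclusion

On least squares, compression with error feedback can turn a divergent delay-tolerant method into a convergent one. For isotropic compression at the workers, the effect has the sharp boundary $(s-1)\arccos(1-\delta)=\pi$. We have not treated the boundary itself, convergence of two-way compression for $\delta<3/5$, unrotated signs with finitely many workers, or non-quadratic losses.

## A Basic Lemmas

*Proof of Lemma 1.* From $v^k=u^k+w(v^k-q^k)$ we get $(1-w)v^k=u^k-wq^k$. Combining this with $q^k=\delta v^k+\nu^k$ gives (2). By (1), $\tilde x^k=-W\tilde q^k$. Substituting $u=ax+\zeta$ in (2) then gives (3).

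The server's messages telescope, so

$$\bar x_n=x_0-\sum_{m<n}\bar q_m+e'_{n-s-1}. \tag{10}$$

Also $(1-r'w)e'=r'\bar q-\nu'$. Hence

$$(1-w)(1-r'w)\bar x=(1-r'w)x_0-F\bar q-w^{s+1}(1-w)\nu'.$$

Multiplying by $1-rw$ and using (2) gives (4). For VQ, we have $\tilde x^k=-W\tilde v^k$ and $\tilde v^k=a\tilde x^k+\tilde\zeta^k+w^{s+1}(r\tilde v^k-\tilde\nu^k)$, which give (5). ∎

*Proof of Lemma 2.* The sum in the definition of $\psi_n$ has increment $sq_n+x_n$. Therefore $\psi_{n-1}+\zeta_n=\psi_n+B^{-1}q_n$. Taking squared $B$-norms and using $\langle e_n,q_n\rangle=0$,

$$\|\psi_{n-1}+\zeta_n\|_B^2=\|\psi_n\|_B^2+\|q_n\|^2-s\|q_n\|_A^2-2\sum_{i=1}^{s-1}(s-i)\langle q_n,Aq_{n-i}\rangle.$$

Sum over $n<N$, and note that $J_N=\sum_{n,m<N}(s-|n-m|)_+\langle q_n,Aq_m\rangle$. ∎

**Lemma 3.** *Rotated sign and random subspace projection satisfy Assumption 2 with the stated values of $\delta$.*

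*Proof.* Let $\|v\|=1$, so that $y=Uv$ is uniform on the sphere. In both cases $\langle\mathcal C(v),v\rangle=\|\mathcal C(v)\|^2=g(y)$, where $g(y)=\|y\|_1^2/d$ or $g(y)=\sum_{i\le\delta d}y_i^2$. Writing $y$ as a normalized Gaussian vector gives $\mathbb Eg=\delta$. Hence $\mathbb E\|\mathcal C(v)-v\|^2=1-\delta$.

The law of $\mathcal C(v)$ is invariant under orthogonal maps that fix $v$. So its mean is $\delta v$, and its covariance is scalar on each of $\mathbb Rv$ and $v^\perp$, with no cross term. On $v^\perp$ the scalar is at most $1/(d-1)$. Along $v$ it is $\operatorname{Var}g$. Since $\|\nabla g\|\le2$, the spherical Poincaré inequality $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2/(d-1)$ bounds it by $8/d$. ∎

From now on, $j$ indexes coordinates in an eigenbasis of $H$. Let $\rho_j=1-\eta\lambda_j$ and $\ell_j=\eta^2L\lambda_j\rho_j^{2p}/b$.

**Lemma 4.** *For a round started at a fixed point $x$, the vector $\zeta=u-Ax$ is centered, and:*

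*(a) $\mathbb E\zeta_1^2\ge\ell_jx_j^2$ and $\mathbb E\zeta_j^2\ge\ell_jx_1^2$. Moreover, $\mathbb E\zeta_1^2>0$ if $x\ne0$ or $\sigma>0$.*

*(b) If $\gamma\le1/4$, then $\mathbb E\zeta_j^2\le\frac{4\eta}{b}a_j(\sigma^2+\|x\|_H^2)$ and $\mathbb E\|\zeta\|^2\le4\gamma(\eta p\sigma^2+\|x\|_A^2)$.*

*Proof.* The local iterates satisfy $z_{t+1}=(I-\eta H)z_t-\eta\xi_t$. Given the past, $\xi_t$ is centered, and the Gaussian fourth-moment formula gives its covariance as

$$\tfrac1b\big[Hz_tz_t^\top H+(\sigma^2+\|z_t\|_H^2)H\big]. \tag{11}$$

Let $m_t=\sigma^2+\mathbb E\|z_t\|_H^2$ and $V_{t,j}=\operatorname{Var}z_{t,j}$, so that $\mathbb E\zeta_j^2=V_{p,j}$. Since $0\preceq Hzz^\top H\preceq\|z\|_H^2H$,

$$\frac{\eta^2\lambda_j}{b}\sum_{i<t}\rho_j^{2(t-1-i)}m_i\le V_{t,j}\le\frac{2\eta^2\lambda_j}{b}\sum_{i<t}\rho_j^{t-1-i}m_i. \tag{12}$$

For (a), use $m_i\ge\sigma^2+\sum_j\lambda_j\rho_j^{2i}x_j^2$. Keep the term $i=p-1$ in the lower bound on $V_{p,1}$, and the term $i=0$ in the lower bound on $V_{p,j}$.

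For (b), let $m_*=\max_{t\le p}m_t$. By (12), $V_{t,j}\le2\eta a_jm_*/b$ for $t\le p$. Thus $m_*\le\sigma^2+\|x\|_H^2+2\gamma m_*$, which gives the first bound.

Next let $S=\eta\sum_{t<p}m_t$. By (12), $\sum_{t<p}V_{t,j}\le2S/b$. Also $\eta\lambda_j\sum_{t<p}\rho_j^{2t}\le a_j$. Thus $S\le\eta p\sigma^2+\|x\|_A^2+2\gamma S$. The second bound follows because (12) gives $\mathbb E\|\zeta\|^2\le2\gamma S$. ∎

**Orthogonality.** Under Assumption 2 or at full precision, order the noises as $\zeta_0,\nu_0,\nu_0',\zeta_1,\dots$. Each is square-integrable and centered given the earlier ones, and the workers' components are conditionally independent. Variances therefore add in (3)–(5). Write

$$X_{j,n}=\frac1K\sum_k\mathbb E(x^k_{n,j})^2,\qquad D_{j,n}=\frac1K\sum_k\mathbb E(\tilde x^k_{n,j})^2,\qquad Z_{j,n}=\frac1K\sum_k\mathbb E(\zeta^k_{n,j})^2.$$

**Lemma 5.** *Consider a nontrivial run, under Assumption 2 or at full precision. Let $h_j=\sum_mh_{j,m}w^m$ be the series that multiplies $-\tilde\zeta^k_j$ when (3) or (5) is solved for $\tilde x^k_j$. Then $Z_{1,0}>0$ and*

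$$D_{j,n}\ge\frac12\sum_mh_{j,m}^2Z_{j,n-m}.$$

*If $\limsup_nD_{1,n}^{1/n}>1$, the method diverges.*

*Proof.* Positivity follows from Lemma 4(a). The inequality follows from orthogonality, since the average second moment of $\tilde\zeta^k_{n,j}$ is $(1-1/K)Z_{j,n}$.

The noise $\bar\zeta_n$ enters $\bar x_{n+1}$ with coefficient $-\delta$, or $-1$ for VQ. Hence

$$\mathbb E\bar x_{n+1,1}^2\ge\delta^2Z_{1,n}/K\ge\delta^2\ell_1D_{1,n}/K,$$

which proves the last claim. ∎

## B Proof of Theorem 1

**Lemma 6.** *For $0<a<1$, the squared coefficients of $W/(1+aW)$ sum to $G(a)=\frac{s}{(1-a)(1+as)}$.*

*Proof.* The polynomial $(1-w)(1+aW)=1-(1-a)w-aw^{s+1}$ vanishes in the closed unit disc only at $w=1$. So $1+aW$ has no zero in that disc, and the coefficients decay geometrically.

Apply Lemma 2 in dimension one with $e=0$ and $\zeta=(1,0,0,\dots)$. Then $x=-W/(1+aW)$ and $q=\zeta+ax$. Letting $N\to\infty$ in (6) gives $1+a^2G-aG=1/(1+as)$. ∎

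*Proof of Theorem 1.* Let $\lambda=\lambda_j$, $g_i(t)=\sum_mh_{i,m}^2t^m$ and $\hat D_i(t)=\sum_nD_{i,n}t^n$. Lemmas 4(a) and 5, with $D_{j,0}=0$, give the coefficientwise inequalities

$$\hat D_1\ge\tfrac12g_1\,(Z_{1,0}+\ell_j\hat D_j),\qquad \hat D_j\ge\tfrac12\ell_j\,g_j\hat D_1.$$

Iterating them yields

$$\hat D_1\ge\tfrac12Z_{1,0}\,g_1\sum_{i\ge0}\big(\ell_j^2g_1g_j/4\big)^i.$$

The right side does not depend on $K$. We have $g_j(1)\ge h_{j,1}^2=1$, and $g_1(1)\ge\frac1{2(1-a_1)}$ by Lemma 6. Thus (7) gives $\ell_j^2g_1(1)g_j(1)/4>1$, and the series diverges at some $t<1$. Lemma 5 now proves divergence.

If $\lambda\le L/16$, then $(1-\eta\lambda)^{4p}\ge e^{-8\eta\lambda p}\ge e^{-\eta Lp/2}$, while $(1-\eta L)^p\le e^{-\eta Lp}$. This gives the stated sufficient condition. ∎

## C Proof of Theorem 2

**Lemma 7.** *If $0<\delta<1$ and (8) holds, then $P_a$ has no zero in the closed unit disc for any $a\in[0,1]$.*

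*Proof.* This holds for $a=0$. By the argument principle it suffices to exclude zeros on the unit circle. Since $P_a(1)>0$ and the coefficients are real, suppose that $P_a(w)=0$ with $w=e^{i\omega}$ and $0<\omega\le\pi$.

Using $(1-w)^2=-w|1-w|^2$, we find

$$\operatorname{Re}\frac{1-rw}{1-w}=\frac{1+r}2,\qquad\operatorname{Re}\frac W{1-w}=-\frac{|W|^2}2.$$

Hence $a\delta|W|^2=1+r$. Taking moduli in $1-rw=-a\delta W$ now gives

$$1+r^2-2r\cos\omega=a^2\delta^2|W|^2=a(1-r^2)\le1-r^2.$$

As $r>0$, this means $\omega\le\varphi:=\arccos r$.

Next, $W=e^{i(s+1)\omega/2}\sin(s\omega/2)/\sin(\omega/2)$. By (8), $s\omega/2<\pi$ and $(s+1)\omega/2<\pi/2+\varphi$. So $W$ has argument in $(0,\pi/2+\varphi)$. But the argument of $-(1-rw)$ is within $\arcsin r=\pi/2-\varphi$ of $\pi$. This contradicts $a\delta W=-(1-rw)$. ∎

**Lemma 8.** *For OC, and for TC with $\delta\ge3/5$, the polynomial $M_a$ has no zero in the closed unit disc for any $a\in(0,1]$.*

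*Proof.* We have $M_a(1)=a\delta(1-r')>0$. For $w=e^{i\omega}\ne1$,

$$\frac{M_a}{(1-w)(1-r'w)}=T-\frac{a\delta r'w^{s+1}}{1-r'w},\qquad T=1-rw+\frac{a\delta w}{1-w}.$$

The subtracted term has modulus at most $ar'$. With $t=1-\cos\omega$ and $y=rt/a$,

$$\frac{\operatorname{Re}T}a\ge\frac\delta2+y,\qquad\frac{\operatorname{Im}T}a=\Big(\frac\delta2-y\Big)\cot\frac\omega2.$$

For OC this gives $|T|>0=ar'$. For TC we have $r\le0.4$. If $\operatorname{Re}T\le ar$, then $y\le0.1$ and $r\ge0.3$. It follows that $t\le1/3$ and $\cot^2(\omega/2)\ge5$, so $|\operatorname{Im}T|\ge0.2\sqrt5\,a>ar$. In all cases $|T|>ar'$, and $M_a$ has no zero on the circle.

The only zero of $M_0$ in the closed disc is a simple zero at $1$. By the implicit function theorem it moves to $1+a+O(a^2)$. So the disc contains no zero for small $a>0$, and the argument principle extends this to all $a\in(0,1]$. ∎

**Lemma 9.** *Under the hypotheses of Theorem 2 on $s$ and $\delta$, there are $c_0\in(0,\delta/4]$ and $C$ with the following property. Let $a\in(0,1]$ and $\vartheta\in[1-c_0a,1]$. Let $g$ be a polynomial of degree at most $s+2$ with coefficients bounded by $2$. Then*

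- *$\sum_mh_m^2\vartheta^{-m}\le C$ for $h=g/P_a$ and for $h=(1-w)g/M_a$;*
- *$\sum_mh_m^2\vartheta^{-m}\le C/a$ and $h_m^2\le C\vartheta^m$ for $h=g/M_a$.*

*The constants are uniform over compact sets of admissible $\delta$.*

*Proof.* We claim that, for some $c\in(0,1/2]$, the coefficients of $1/P_a$, $1/M_a$ and $(1-w)/M_a$ are bounded respectively by

$$C(1-c)^m,\qquad C(1-ca)^m,\qquad C\big[(1-c)^m+a(1-ca)^m\big].$$

For $P_a$ with $a\in[0,1]$, and for $M_a$ with $a$ bounded away from zero, this follows from Lemmas 7 and 8, compactness and Cauchy's estimate.

For small $a$, write $M_a=(1-\beta w)R_a$ with $1-2a\le\beta\le1-a/2$. The polynomial $R_a$ is close to $(1-rw)(1-r'w)$, so the coefficients of $1/R_a$ decay at a uniform geometric rate. Convolving them with those of

$$\frac1{1-\beta w}\qquad\text{and}\qquad\frac{1-w}{1-\beta w}=1-\frac{(1-\beta)w}{1-\beta w}$$

proves the claim. All these estimates are locally uniform in $\delta$, and multiplication by $g$ changes only $C$. Take $c_0=\min\{c,\delta/4\}$ and sum the geometric series. ∎

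*Proof of Theorem 2.* Assume $\gamma,\theta\le1/4$. Put

$$\vartheta=1-c_0a_d,\qquad\tau_n=\frac{\gamma\sigma^2+\vartheta^n\|x_0\|_H^2}{\operatorname{tr}H}.$$

Note that $\vartheta^{n-m}\tau_m\le\tau_n$ for $m\le n$. The constants $C$ below do not depend on the induction parameters $\Lambda$ and $\bar\Lambda$.

*Step 1: local models.* Let $Y_{j,n}=\frac1K\sum_k\operatorname{Var}x^k_{n,j}$. Every noise filter in (3) and (4) vanishes at $w=0$. Lemma 9 and orthogonality therefore give $X_{j,n}\le C\vartheta^nx_{0,j}^2+Y_{j,n}$ and

$$Y_{j,n}\le C\max_{m<n}\vartheta^{n-m}\Big[\frac{Z_{j,m}}{a_j}+\frac1K\sum_k\mathbb E(\nu^k_{m,j})^2+\mathbb E(\nu'_{m,j})^2\Big]. \tag{13}$$

We prove by induction that $Y_{j,n}\le\Lambda\tau_n$ for all $j$. This holds at $n=0$. Suppose it holds for all $m<n$. Lemma 4(b) and $a_j^2\le a_j\le\eta p\lambda_j$ give, for these $m$,

$$Z_{j,m}\le Ca_j(1+\gamma\Lambda)\tau_m,\qquad\frac1K\sum_k\mathbb E\|u_m^k\|^2\le Cd\theta(1+\Lambda)\tau_m. \tag{14}$$

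Assumption 2 and Young's inequality give the usual error-feedback estimate

$$\mathbb E\|v_m^k\|^2\le(1-\delta/2)\,\mathbb E\|v_{m-1}^k\|^2+(2/\delta)\,\mathbb E\|u_m^k\|^2. \tag{15}$$

Since $\vartheta\ge1-\delta/4$, it follows that $\frac1K\sum_k\mathbb E\|v_m^k\|^2\le Cd\theta(1+\Lambda)\tau_m$.

Assumption 2 also implies $\mathbb E\|\mathcal C(v)\|^2\le\delta\|v\|^2$. So the same bound holds for $\mathbb E\|\bar q_m\|^2$, and then for $\mathbb E\|v_m'\|^2$ by the server's version of (15). By the covariance bound in Assumption 2, both compression terms in (13) are at most $C\theta(1+\Lambda)\tau_m$. Hence

$$Y_{j,n}\le C_1\big(1+(\gamma+\theta)\Lambda\big)\tau_n.$$

The induction closes with $\Lambda=2C_1$, provided that $\gamma+\theta\le1/(2C_1)$.

*Step 2: the averaged model.* Let

$$\bar\tau_n=\frac{\gamma\sigma^2/K+\vartheta^n\|x_0\|_H^2}{\operatorname{tr}H}\ge\frac{\tau_n}K.$$

By Step 1 and conditional independence across workers,

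$$\mathbb E\bar\zeta_{m,j}^2\le Ca_j\bar\tau_m,\qquad\mathbb E\bar\nu_{m,j}^2\le C\theta\bar\tau_m.$$

Suppose that $\operatorname{Var}\bar x_{m,j}\le\bar\Lambda\bar\tau_m$ for all $j$ and all $m<n$. As in (14), $\mathbb E\|\bar u_m\|^2\le Cd\theta(1+\bar\Lambda)\bar\tau_m$.

Average (2) over the workers and apply Minkowski's inequality. Since $r/\sqrt\vartheta\le(1-\delta)/(1-\delta/4)<1$, this gives the same bound for $\mathbb E\|\bar q_m\|^2$. The server's version of (15) then yields $\mathbb E(\nu'_{m,j})^2\le C\theta(1+\bar\Lambda)\bar\tau_m$. By (4) and Lemma 9,

$$\operatorname{Var}\bar x_{n,j}\le C_2(1+\theta\bar\Lambda)\bar\tau_n.$$

This induction closes with $\bar\Lambda=2C_2$, provided that $\theta\le1/(2C_2)$.

Multiply by $\lambda_j/2$, sum over $j$ and add the contribution of the mean. This gives

$$\mathbb Ef(\bar x_n)\le C\vartheta^nf(x_0)+C\gamma\sigma^2/K.$$

Since $a_d\ge(1-e^{-1})\min\{1,\eta p\lambda_d\}$, (9) follows. For rotated sign, $\delta$ lies in $[\frac2\pi,\frac12+\frac1\pi]$. This compact interval is admissible for $s\le3$, so the constants are absolute. ∎

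*Proof of Corollary 1.* For (a), we have $\gamma=\theta\le2\eta$ and $\eta p\lambda_d=\eta$. Apply Theorem 2.

For (b) there are three cases.

- Suppose $\eta<1$ and $\eta p\ge8\ln(pd)$. Then $4\ln(3d/\eta^2)\le4\ln(p^2d)\le\eta p$, so Theorem 1 gives $\varrho>1$.
- Suppose $\eta<1$ and $\eta p<8\ln(pd)$. Since $\mathbb E\bar x_n=(I-\eta H)^{np}x_0$, Jensen's inequality gives $\varrho\ge(1-\eta/d)^{2p}\ge1-16\ln(pd)/d$.
- Suppose $\eta\ge1$. Formula (11) remains valid and gives $V_{t+1,1}\ge2\,\mathbb Ez_{t,1}^2$, as well as $V_{1,1}>0$ in the first round. Hence $Z_{1,0}>0$ and $X_{1,n+1}\ge Z_{1,n}\ge2^pX_{1,n}$. Since $\mathbb E\bar x_{n+1,1}^2\ge Z_{1,n}/K$, we get $\varrho\ge2$. ∎

## D Proof of Theorem 3

The next lemma is a form of the classical Schur–Cohn argument.

**Lemma 10.** *Let $R$ be a real polynomial of degree at most $m$, and let $R^*(w)=w^mR(1/w)$. Suppose that $R-R^*=g(w)\big(1-(w/w_0)^l\big)$, where $g$ is a polynomial, $l\ge1$, $|w_0|=1$ and $g(w_0)\ne0$. If $\operatorname{Re}\big(R(w_0)/g(w_0)\big)<0$, then $R$ has a zero in the open unit disc.*

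*Proof.* Suppose it has none. For $|w|<1\le|z|$ we have $|1-\bar zw|\le|w-z|$, so factoring $R$ gives $|R^*|\le|R|$ in the disc. Hence $\operatorname{Re}\frac R{R-R^*}\ge\frac12$ wherever the denominator is nonzero. Put $w=tw_0$, multiply by $1-t^l$ and let $t\uparrow1$. This gives $\operatorname{Re}\big(R(w_0)/g(w_0)\big)\ge0$, a contradiction. ∎

*Proof of Theorem 3.* For (a), take $m=s$ and $R=P_1=r(1-w)+\delta(1+w+\dots+w^s)$. Then

$$R-R^*=r(1-w)(1+w^{s-1}).$$

Let $\omega=\pi/(s-1)$, $w_0=e^{i\omega}$ and $g=r(1-w)$. Since $w_0^{s+1}=-w_0^2$,

$$\frac{R(w_0)}{g(w_0)}=1+\frac\delta r\cdot\frac{1+w_0^2}{(1-w_0)^2}=\frac{r-\cos\omega}{r(1-\cos\omega)}.$$

This is negative because $\omega<\arccos r$. So $P_1$ has a zero in the open disc. By continuity, so does $P_a$ for all $a\in(a_*,1]$ with some $a_*<1$.

For (b), take $m=s+1$ and $R=1+a_1W-rw^{s+1}$. Then $R-R^*=(1+r)(1-w^{s+1})$. At $w_0=e^{2\pi i/(s+1)}$ we have $W=-1$, so $R(w_0)=\delta-a_1<0$. Again $R$ has a zero in the open disc.

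In both cases this zero is not the origin, and $W$ does not vanish for $0<|w|<1$. The series $h_1$ of Lemma 5 therefore has a pole inside the disc, so $\limsup_n|h_{1,n}|^{1/n}>1$. Since $D_{1,n}\ge\frac12h_{1,n}^2Z_{1,0}$, Lemma 5 gives divergence. ∎

## E Proof of Theorem 4

Define *decoupled* workers, marked by hats, by deleting the server's sum from (1) and reusing the same samples. These workers are i.i.d. and satisfy the hypotheses of Lemma 2.

**Lemma 11.** *In the setting of Theorem 4, for each fixed $n$, we have $x_n^1\to\hat x_n^1$ and $\bar x_n\to0$ in $L^2$ as $K\to\infty$.*

*Proof.* Each standard coordinate of $\hat v_n^k$ is affine in the last Gaussian label noise of round $n$, with an almost surely nonzero slope. So almost surely no coordinate vanishes. Negating all label noises therefore negates all hatted variables, and $\mathbb E\hat q_n^k=0$.

We show by induction that, in $L^2$, the variables of worker 1 converge to their hatted versions and the server's variables converge to zero. Suppose this holds before round $n$. Then (1) gives $x_n^1\to\hat x_n^1$. The difference $u_n^1-\hat u_n^1$ equals $x_n^1-\hat x_n^1$ multiplied by an independent square-integrable matrix. Hence $v_n^1\to\hat v_n^1$.

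The map $\mathcal S$ is almost surely continuous at $\hat v_n^1$, and $\|\mathcal S(v)\|\le\|v\|$. Uniform integrability thus gives $q_n^1\to\hat q_n^1$ and $e_n^1\to\hat e_n^1$ in $L^2$. By exchangeability,

$$\|\bar q_n\|_{L^2}\le\|q_n^1-\hat q_n^1\|_{L^2}+K^{-1/2}\|\hat q_n^1\|_{L^2}\to0.$$

Since $\|q_n'\|$ and $\|e_n'\|$ are at most $\|v_n'\|$, the induction closes. Finally, (10) gives $\bar x_n\to0$. ∎

*Proof of Theorem 4.* By Lemma 11 and exchangeability, the limit equals $\frac1N\sum_{n<N}\mathbb E\|\hat x_n^1\|^2$. Drop the worker index and let $Q=\sum_{n<N}\mathbb E\|\hat q_n\|^2$.

Each $\hat q_n$ is a multiple of a sign vector, so $\|\hat q_n\|_A^2\le\alpha\|\hat q_n\|^2$. By the definition of $J_N$ and Cauchy–Schwarz,

$$\sum_{n<N}\mathbb E\|\hat x_n\|_A^2\le\mathbb EJ_N\le s^2\alpha Q,\qquad\sum_{n<N}\mathbb E\|\hat x_n\|^2\le s^2Q.$$

Take expectations in (6). The cross terms vanish and $B\preceq I$, so Lemma 4(b) gives

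$$Q\le\mathbb EJ_N+4\gamma\big(N\eta p\sigma^2+\mathbb EJ_N\big)\le\kappa Q+4\gamma N\eta p\sigma^2.$$

Hence $s^2Q/N\le4s^2\gamma\eta p\sigma^2/(1-\kappa)$, which is the claimed bound. ∎
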